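# Asynchronous Byzantine Machine Learning (beyond SGD)

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous learning with Byzantine workers has mostly been studied for gradient methods, and Damaskinos et al. (2018) asked what can be done for other algorithms. The generic answer is replication, which multiplies the work by at least $f+1$ to tolerate $f$ Byzantine workers. We introduce *Omurtag*, a deterministic scheme that makes this cost additive for every iterative algorithm whose progress can be tested from one step to the next. Examples include value iteration, $k$-means, expectation-maximization and non-convex gradient descent.

Omurtag consists of an auditing and a filtering component. It needs $n\ge 2f+1$ workers with access to the data, tolerates unbounded delays and an omniscient adversary, and has no error floor. If the algorithm is guaranteed to finish in $T$ passes over $m\gg n\log n$ data blocks, Omurtag finishes in $T+O(\sqrt{Tf}+f)$ passes. We prove that $T+f$ passes are necessary. The cost is thus optimal up to a constant factor, and the slowdown vanishes when $T\gg f$. We also show that the progress test is essential. Finding the fixed point of a contraction costs $\Theta(T+f)$ passes when the server knows the metric, and $\Omega(Tf/\log f)$ passes when it does not.

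## 1. Introduction

Many learning algorithms repeat one pattern: workers evaluate blocks of data at the current model, and a parameter server combines the results into a new model. The results may be gradients, but they may also be Bellman backups, cluster sums or sufficient statistics. In a large system some workers are slow and some are Byzantine, i.e., arbitrarily faulty.

Damaskinos et al. (2018) addressed both problems for stochastic gradient descent (SGD). Their algorithm, Kardam, compares each new gradient with the previous one through a Lipschitz test, and limits how often a worker may contribute. Its slowdown is a constant fraction of the updates. They closed by asking whether such filtering extends beyond gradient-based algorithms.

For arbitrary block computations, the exact deterministic schemes known to us replicate every evaluation $2f+1$ times (Chen et al., 2018) or $f+1$ times (Gupta & Vaidya, 2019). When $f$ is proportional to $n$, this cancels the speedup of having $n$ workers.

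Avoiding replication is difficult even with a progress test. Every worker takes part in every step, so one Byzantine worker can put a false value into each step while all tests pass. When a test finally fails, a long stretch of work may be lost for a single conviction. Replicating one step out of every $L$ limits the loss, at an overhead of order $Tf/L+fL$ passes. The best $L$ gives $f\sqrt T$, which is still a slowdown of $\sqrt f$ when $T=f$.

In this paper we determine the cost up to a constant factor, and up to $1+o(1)$ for long runs. Omurtag audits steps at three frequencies, using groups of workers that overlap very little. As a result, *the adversary can force the server to undo many steps only by getting many workers convicted*. Theorem 1 gives the upper bound and Theorem 2 the matching lower bound. Theorem 3 shows that without a test, replication is optimal up to a logarithm.

Our model is that of the replication literature, where the server can ask any worker for any block. Kardam's workers instead draw private samples. Some sharing is unavoidable for exact answers: every block must be available to at least $2f+1$ workers (Theorem 2).

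## 2. Computing Model

A reliable server communicates with $n$ workers over authenticated channels. An *instance* consists of maps $G_1,\dots,G_m$, one per block, from a known class. The *task* specifies which outputs are correct for each instance. The server cannot evaluate the maps. A *sweep* at a point $x$ obtains a value, possibly false, for each of $G_1(x),\dots,G_m(x)$.

**Assumption 1** (Shared blocks). *The server may send any worker a request $(i,x)$. An honest worker replies with exactly $G_i(x)$, unless the request is cancelled first.*

**Assumption 2** (Asynchrony and failures). *Honest replies take a finite but unbounded time. At most $f$ workers are Byzantine, where $f\ge1$ is known. They know everything, collude, and reply arbitrarily or not at all. The adversary also chooses the delays.*

Messages that answer no open request are ignored. We assume no similarity between blocks.

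| Symbol | Meaning |
|---|---|
| $n,\ f$ | Number of workers, bound on Byzantine workers |
| $m$ | Number of blocks |
| $M$ | $m+n(1+\ln n)$ |
| $s,\ H$ | Sweeps per step, bound on the number of steps |
| $T$ | $sH$, the bound on sweeps without failures |

**Table 1: Notation.**

**Definition 1** (Resilience and cost). *A scheme is Byzantine-resilient if it halts with a correct output in every execution. It costs $U$ passes if it sends at most $UM$ requests and, whenever honest replies take at most one time unit, finishes within time $UM/(n-f)$.*

Server computation is not counted, and our scheme keeps at most one request open per worker. For $m\gg n\log n$, a pass is therefore one evaluation of each block, spread over the honest workers.

A *step* is a deterministic routine that starts from a state and makes at most $s$ sweeps, at adaptively chosen points. Whatever values it receives, it ends with a next state or with an output. Its *record* consists of the starting state and these values. A record is *true* if all its values are, and *terminal* if it ends with an output. A *test* is a predicate on pairs of records that the server can evaluate.

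A *chain* is a sequence of records $r_1,\dots,r_h$ such that $r_1$ is the true record from the initial state, $r_{j+1}$ starts at the next state of $r_j$, and each pair $(r_j,r_{j+1})$ passes the test. Records after the first may contain false values.

**Definition 2** (Checkable iteration). *A step routine with a test is $(s,H)$-checkable if:*

- **(C1)** *a chain ending in a true non-terminal record remains a chain when the true next record is appended;*
- **(C2)** *a chain ending in a true terminal record gives a correct output;*
- **(C3)** *no chain has more than $H$ records.*

The bound $H$ may depend on $r_1$. Typically $s=1$, and the test is the inequality behind the usual convergence proof, such as "the loss fell by at least $\theta$". Section 4 gives examples.

## 3. Omurtag

We present the two components of Omurtag¹ and prove the following guarantee. The proofs omitted here are given in full in the supplementary material.

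**Theorem 1** (Additive cost). *Let $n\ge2f+1$. For every $(s,H)$-checkable iteration and every integer $k\ge1$, Omurtag with parameter $k$ is Byzantine-resilient and costs $T+O(T/k+ksf)$ passes. For $k=\lceil\sqrt{H/f}\,\rceil$, the cost is*

$$T+O\big(\sqrt{Tsf}+sf\big).$$

*The hidden constants are absolute.*

¹ The name continues the series of Krum and Kardam. Khan Omurtag made a thirty-year peace with Byzantium.

### 3.1. Auditing Component

The server keeps a list of *convicted* workers, whose replies it ignores. A worker is convicted only for returning a value proven false, so there are at most $f$ convictions.

**Layouts.** A *layout* consists of a *threshold* $w$ and a family of disjoint *pools* of workers. We use three kinds.

- *Plain:* $w=1$, and each worker is a pool.
- *Pooled:* $2\le w\le f/16$, with $\lfloor n/(4w)\rfloor$ pools of size $4w$.
- *Full:* $w=f+1$, with $\lfloor n/(2f+1)\rfloor$ pools of size $2f+1$.

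To sweep with a layout, the server assigns each free pool to an unsettled block that currently has the fewest pools, and requests that block from the pool's members. A block is *settled* when $w$ unconvicted members of one pool have returned the same value. These $w$ workers are the *signers* of the value. The remaining requests for the block are then cancelled, and all its pools become free. A value obtained with the full layout has an honest signer and is true.

**Lemma 1** (Cost of a sweep). *Every sweep terminates. It costs one pass with the plain layout, and $32w$ passes with any layout of threshold $w$.*

*Proof.* Call a pool *live* if it has at least $w$ honest members. The plain layout has at least $n-f$ live pools. In the full layout every pool is live, and there are at least $n/(4w)$ of them.

For a pooled layout, note that more than $n/2$ workers are honest. Fewer than $4w\le n/8$ lie outside the pools, and at most $n/4$ honest workers lie in pools that are not live. Hence at least $n/(32w)$ pools are live. The block of a live pool is eventually settled, which proves termination.

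Let there be $P$ pools. The block settled $v$-th from last receives pools only while at least $v$ blocks are unsettled. By the assignment rule, it receives at most $1+\lfloor (P-1)/v\rfloor$ pools. Summing over $v$ gives at most $m+P(1+\ln P)\le M$ assignments. Each makes one request in the plain layout, and at most $4w$ otherwise.

If honest replies take at most one time unit, so does each assignment of a live pool. Live pools are assigned throughout the sweep, so its duration is at most $M$ divided by their number. □

A *quorum call* finds one true value $G_i(x)$ by asking $2f+1$ workers and waiting for $f+1$ equal replies. It costs at most one pass.

**Audits.** An *audit* of one or two records, *up to* a layout $\mathcal L$ of threshold $w>1$, proceeds in stages. The first stage uses the plain layout. The next stages use arbitrary pooled layouts of thresholds $2,4,8,\dots$, as long as the threshold is below $w$ and at most $f/16$. The last stage uses $\mathcal L$.

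In each stage, the server repeats every sweep of the records at its recorded point. If all $m$ values agree with the recorded ones, the new signers are added to the signers of the recorded values. Otherwise, the server makes a quorum call for one block that disagrees.

- If the recorded value is false, it is *exposed*. All its signers are convicted and the audit ends.
- If the recorded value is true, the signers of the new value are convicted and the sweep is run again.

An audit that completes its last stage *passes*. Every recorded value then has $w$ signers in one pool of $\mathcal L$. If $\mathcal L$ is full, the records are true.

**Lemma 2** (Cost of an audit). *Suppose an audit convicts $c$ new workers. It costs $O(sw+c)$ passes if it passes, and $O(s(1+c))$ passes if it exposes a value.*

*Proof.* A sweep of threshold $t$ that must be run again convicts $t$ new workers. Such sweeps and their quorum calls cost $O(c)$ in total.

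Apart from these, each stage has at most $2s$ sweeps, and there is at most one more quorum call. If the audit ends in a stage of threshold $t$, the thresholds of its stages sum to at most $3t$. The remaining cost is thus $O(st)$, which proves the first claim.

Each threshold is at most 32 times the preceding one. A value exposed after the first stage was therefore confirmed, in the preceding stage, by at least $t/32$ workers who were not yet convicted. They are all convicted by the end of the audit. Hence $t\le\max(1,32c)$. □

### 3.2. Filtering Component

The server computes $r_1$ with the full layout, and returns its output if it is terminal. Otherwise it keeps a stack of records, initially holding $r_1$, and repeats the following *round*. Here $r$ is the top of the stack.

1. Run one step from the next state of $r$, with the plain layout. Call its record $r'$.
2. If $(r,r')$ fails the test, audit $r$ and $r'$ up to the full layout. If a value of $r$ is exposed, pop $r$. End the round.
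3. If $r'$ is terminal, audit it up to the full layout. If the audit passes, return the output of $r'$. End the round.
4. Let $p-1$ be the number of pushes so far, including those later popped. If a layout $\mathcal L_p$ is scheduled, audit $r'$ up to $\mathcal L_p$. Unless a value is exposed, push $r'$ as push number $p$.

The stack is always a chain, and $r_1$ is never popped. The schedule $\mathcal L_p$ uses the following families of layouts. Put $u=\lfloor\sqrt f/16\rfloor$.

**Lemma 3** (Small overlaps). *For $24\le w\le u$, there are $u$ pooled layouts of threshold $w$ with the following property. Take $j$ pools from distinct layouts, and choose $w$ workers in each. Then at least $jw/2$ distinct workers are chosen.*

If $u\ge24$, fix such a family $\mathcal A_0,\dots,\mathcal A_{u-1}$ for $w=24$, and another $\mathcal B_0,\dots,\mathcal B_{u-1}$ for $w=u$. They depend only on $n$ and $f$, and the adversary knows them. The schedule is given in Table 2.

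| Push number $p$ | Layout $\mathcal L_p$ | Threshold |
|---|---|---|
| Not a multiple of $k$ | none | – |
| Multiple of $k$, not of $ku$ | $\mathcal A_{(p/k)\bmod u}$ | $24$ |
| Multiple of $ku$, not of $ku^2$ | $\mathcal B_{(p/(ku))\bmod u}$ | $u$ |
| Multiple of $ku^2$ | full | $f+1$ |

**Table 2: The audit schedule.**

If $u<24$, then $f$ is bounded by an absolute constant. In that case we schedule the full layout at the multiples of $k$, and nothing elsewhere.

**Lemma 4** (Limit on undone steps). *At any time, at most $4kf$ records have been popped.*

*Proof.* Fix a time and assume first that $u\ge24$. Let $D_0$ be the number of popped pushes. Let $D_1$ and $D_2$ count those whose number is a multiple of $k$ and of $ku$, respectively. Fully audited records are true and are never popped.

Give each popped push $p$ a *guilty set* of signers of its exposed value. If no layout was scheduled, take the signer from line 1. Otherwise take the signers from the last stage of the audit in line 4. These workers were unconvicted when they signed, which was after push $p-1$. They were convicted no later than the pop.

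For $L\in\{k,ku,ku^2\}$, the $v$-th *window* consists of pushes $(v-1)L+1,\dots,vL$. Its *period* runs from push $(v-1)L$ to push $vL$, or to the present if the latter has not occurred. Push 0 stands for the start of the execution. Let $c_v$ be the number of convictions in this period, so that $\sum_vc_v\le f$.

Call the window *sealed* unless push $vL$ has been popped. A record that is on the stack when push $vL$ occurs can be popped only after that push is popped. So every popped push of a sealed window was popped during its period. Its guilty workers were therefore all convicted during that period, and are counted in $c_v$.

*Windows of length $ku^2$.* All are sealed. The popped multiples of $ku$ in one window used distinct layouts $\mathcal B_a$. By Lemma 3 there are at most $2c_v/u$ of them. Hence

$$D_2\le 2f/u.$$

*Windows of length $ku$.* Exactly $D_2$ are unsealed, and each contains $u$ multiples of $k$. In a sealed window, the popped multiples of $k$ used distinct layouts $\mathcal A_a$, so there are at most $c_v/12$ of them. Hence

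$$D_1\le f/12+uD_2\le3f.$$

*Windows of length $k$.* Exactly $D_1$ are unsealed. A sealed window with a popped push has $c_v\ge1$, so there are at most $f$ such windows. Hence

$$D_0\le k(f+D_1)\le4kf.$$

If $u<24$, then $D_1=0$ and the last argument suffices. □

*Proof of Theorem 1.* By (C1), one of the two records in line 2 is false, so that audit exposes a value. Each round therefore ends with a push, a pop, an exposed value of $r'$, or the output.

Exposing a value of $r'$ convicts its signer from line 1, who was unconvicted when the round began. This happens at most $f$ times. By Lemma 4 and (C3), there are at most $4kf$ pops and $P\le H-1+4kf$ pushes. The number of rounds is thus at most

$$H+9kf. \tag{1}$$

Each round terminates by Lemmas 1 and 2, so Omurtag halts. Its final record is true and ends a chain, and the output is correct by (C2).

We now add up the costs. Line 1 costs at most $T+9ksf$ passes. The first record and the final audit cost $O(sf)$. At most $5kf$ audits expose a value, and by Lemma 2 they cost $O(ksf)$ in total.

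It remains to count the audits that precede pushes. For $u\ge24$, their final thresholds sum to at most

$$P\left(\frac{24}{k}+\frac{u}{ku}+\frac{f+1}{ku^2}\right)=O(P/k).$$

For $u<24$ the sum is at most $P(f+1)/k=O(P/k)$. These audits cost $O(sP/k+f)=O(T/k+sf)$ passes. □

### 3.3. Optimal Slowdown

Schemes are deterministic unless stated otherwise.

**Theorem 2** (Lower bounds). *Fix $m,s,H,f\ge1$ and let $T=sH$. There is a class of contractions of a known metric space, whose fixed point is found by an $(s,H)$-checkable iteration, for which the following hold.*

1. *Every resilient scheme sends at least $m(T+f)$ requests in some execution without failures.*
2. *No scheme is resilient if some block is available to at most $2f$ workers. In particular, none is if $n\le2f$.*
3. *If workers can be corrupted during the run, a randomized scheme with success probability $2/3$ needs at least $m(f+1)/2$ requests in the worst case.*

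*Another $(s,H)$-checkable task requires $ms(f+1)$ requests.*

For $m\ge n\ln n$, the worst-case cost of Byzantine resilience for checkable iterations is therefore $\Theta(m(T+sf))$ requests. If $m\gg n\ln n$ and $T\gg sf$, it is $(1+o(1))\,mT$, and no fixed fraction of the work is lost.

A contraction forgets its past errors, and one might credit the additive cost to this alone. The next result shows that the server must also be able to *test* the contraction.

**Theorem 3** (Necessity of the test). *Let $T\ge8\ln(4f)$. Consider the maps $G=(G_1,\dots,G_m):\mathbb N^m\to\mathbb N^m$ whose $T$-th iterate is constant, with value $x^*$. Every resilient scheme that finds $x^*$ sends, in some execution, more than*

$$\frac{mTf}{128\ln(4f)}$$

*requests.*

Without failures, $T$ sweeps find $x^*$ and one sweep verifies it. Each of these maps is also a $\frac12$-contraction, for a metric that the server does not know. If $h(x)$ is the number of iterations from $x$ to $x^*$, take $d(x,y)=2^{\max(h(x),h(y))}$ for $x\ne y$.

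## 4. Applications

In the first three applications $s=1$, and Omurtag costs $T+O(\sqrt{Tf}+f)$ passes. We write $\Psi(x)$ for a point that the server computes from a true sweep at $x$.

**Contractions.** This case includes value iteration for discounted Markov decision processes and stochastic games, with one block per state. It also includes PageRank.

**Corollary 1.** *Let $\Psi$ be a $\gamma$-contraction, with the metric $d$ and $\gamma\in(0,1)$ known. Let $\rho_1=d(x_1,\Psi(x_1))>\varepsilon$. Omurtag finds $x$ with $d(x,\Psi(x))\le\varepsilon$, with $T=1+\lceil\ln(\rho_1/\varepsilon)/\ln(1/\gamma)\rceil$.*

*Proof.* A record at $x$ gives a claimed image $y$, which is the next state, and a residual $\rho=d(x,y)$. It is terminal, with output $x$, if $\rho\le\varepsilon$. The test $\rho'\le\gamma\rho$ satisfies (C1)–(C3). □

**Nonexpansive maps.** These arise in undiscounted dynamic programming and in operator splitting.

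**Corollary 2.** *Let $\Psi$ be a nonexpansive self-map of a convex set $C$ of diameter $D>0$ in a normed space. Omurtag finds $x$ with $\|x-\Psi(x)\|\le\varepsilon$, with $T=\lceil4D/\varepsilon\rceil$.*

*Proof.* We use Halpern's iteration with the analysis of Sabach & Shtern (2017). Let $y_t$ be the claimed image of $x_t$, let $\beta_t=2/(t+2)$, and set

$$x_{t+1}=\beta_{t+1}x_0+(1-\beta_{t+1})y_t.$$

A record is terminal, with output $x_t$, if $\|x_t-y_t\|\le\varepsilon$. The test requires $y_t\in C$ and $\|y_t-y_{t-1}\|\le\|x_t-x_{t-1}\|$. Conditions (C1) and (C2) are immediate.

Along any chain, $e_t=\|x_{t+1}-x_t\|$ satisfies $e_0\le D/3$ and

$$e_t\le(1-\beta_{t+1})e_{t-1}+(\beta_t-\beta_{t+1})D.$$

By induction $e_t\le2D/(t+3)$. Hence $\|x_t-y_t\|\le e_t+\beta_{t+1}D\le4D/(t+3)$, which gives (C3). □

**Descent methods.** No convexity is needed here.

**Corollary 3.** *Suppose a true sweep at $x$ also determines a cost $Q(x)\ge0$ and a number $\delta(x)$ with $Q(\Psi(x))\le Q(x)-\delta(x)$. For $\theta>0$, Omurtag finds $x$ with $\delta(x)\le\theta$, with $T=1+\lfloor Q(x_1)/\theta\rfloor$.*

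*Proof.* A record is terminal if its claimed $\delta$ is at most $\theta$. The test $0\le q'\le q-\theta$ on the claimed costs satisfies (C1)–(C3). □

For gradient descent on a finite sum with $K$-Lipschitz gradient, take $\delta(x)=\|\nabla Q(x)\|^2/(2K)$. This reaches $\|\nabla Q(x)\|\le\varepsilon$ for any $\varepsilon>0$, however different the blocks are. For Lloyd's algorithm, expectation-maximization and other majorization methods with a cost bounded below, $\delta(x)$ is the decrease of the surrogate.

**The case of SGD.** Steps may also be randomized. Let $Q(x)=\mathbb E\,\ell(x;\xi)$ have $K$-Lipschitz gradient, with $0\le\ell\le B$. Assume the stochastic gradients are unbiased and $\|\nabla\ell(x;\xi)-\nabla Q(x)\|\le\sigma$. The server draws the samples and names them in its requests. They need not be kept secret.

**Corollary 4.** *For $\Lambda\ge1$, put*

$$m=\left\lceil\frac{32\sigma^2\Lambda}{\varepsilon^2}\right\rceil,\qquad b=\left\lceil4\Big(\frac{KB}{\sigma\varepsilon}\Big)^{2/3}\right\rceil,\qquad H=1+\left\lfloor\frac{22KB}{b\varepsilon^2}\right\rfloor.$$

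*With probability at least $1-2(b+1)(H+9f+1)e^{-\Lambda}$, Omurtag finds $x$ with $\|\nabla Q(x)\|\le\varepsilon$ in $O(KB/\varepsilon^2+bf)$ passes over mini-batches of size $m$.*

For fixed $K,B,\sigma$ and $m\ge n\ln n$, this is $\widetilde O(\varepsilon^{-4}+f\varepsilon^{-8/3})$ evaluations. The leading term depends on $f$ only through a logarithm.

## 5. Related Work and Concluding Remarks

To our knowledge, Omurtag is the first deterministic scheme that gives exact Byzantine resilience to a general class of nonlinear learning algorithms at an additive cost.

**Asynchronous Byzantine learning.** Testing each update against its predecessor, and limiting the influence of any small set of workers, are the two ideas of Kardam (Damaskinos et al., 2018). Later gradient methods use trusted server data (Xie et al., 2020), buffers (Yang & Li, 2021), weighted aggregation (Dahan & Levy, 2024) or throttling (Otsuka et al., 2026). They do not need shared samples, so their models are not comparable with ours. When heterogeneous data are not shared, an error floor is unavoidable (Allouah et al., 2023).

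**Redundancy.** Chen et al. (2018) recover every gradient exactly with redundancy $2f+1$, and prove this optimal for their single-round problem. Interaction lowers the factor to $f+1$ (Gupta & Vaidya, 2019; Hofmeister et al., 2023). Omurtag escapes such factors because it lets false values stand when they do not prevent progress.

Coding reduces redundancy for linear or polynomial computations (Data et al., 2021; Yu et al., 2019). Random grouping and random checks reduce it for synchronous gradient methods (Rajput et al., 2019; Gupta & Vaidya, 2019; Gorbunov et al., 2022). In that setting, Gorbunov et al. already obtain an overhead of lower order. Theorem 1 needs no algebraic structure, randomness or synchrony.

**Fault-tolerant computation.** Several of our tools are classical.

- Charging restarts to convictions is player elimination (Hirt et al., 2000).
- Tentative execution with audits and rollback appears in Kedem et al. (1991), for crash failures.
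- The scheduling in Lemma 1 is a Write-All argument (Buss et al., 1996).
- Backtracking under errors is used by Feige et al. (1994) and Schulman (1996), and square-root overheads are familiar from interactive coding (Haeupler, 2014).
- Committees go back to Bracha (1987), and Lemma 3 is a standard expansion argument.

Kenyon & Yao (1990) study queries with a bounded total number of lies, whereas our workers may lie in every step. Augustine et al. (2025) use rollback with randomly sampled workers and a verifier for individual tasks. What is new here is the audit schedule with the accounting of Lemma 4, and the resulting tight bounds.

**Limits and open problems.** Our benchmark $T$ is the guaranteed running time of the iteration. An attacked run may follow a different trajectory from the run without failures, and may take longer than that run does. Evaluations must be exactly reproducible. The server stores the records above the last fully audited one, which can number $O(kf)$. The constants are large, and Lemma 3 is not constructive. We have not determined the second-order term, which for $s=1$ lies between $f$ and $O(\sqrt{Tf}+f)$.

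# Supplementary Material

## A. Analysis of the Layouts

*Proof of Lemma 3.* Form the $u$ layouts independently, each by cutting a uniformly random permutation of the workers into pools of size $4w$. Since $n>2f\ge512u^2$, the number $\theta=128u^2/n$ is at most $1/4$.

Fix $j\le u$ layouts and a pool index in each. There are at most $(un)^j$ choices. Reveal the $4wj$ members of these pools one at a time, and call a member a *repeat* if it has already appeared. Given the past, each member is a repeat with probability at most

$$\frac{4wu}{n-4w}\le\rho:=\frac{5wu}{n}.$$

With $t=\lceil wj/2\rceil$, the probability of at least $t$ repeats is at most

$$\binom{4wj}{t}\rho^t\le(8e\rho)^t\le(\theta w/u)^{wj/2}.$$

Moreover, for $24\le w\le u$,

$$un\,(\theta w/u)^{w/2}=128\,u^3\,\theta^{w/2-1}(w/u)^{w/2}\le2^{9-w}w^3<\tfrac12.$$

A union bound over all $j$ and all choices gives a probability below $\sum_{j\ge1}2^{-j}=1$. So some family has at most $wj/2$ repeats for every choice of $j$ pools from distinct layouts.

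Passing to subsets of the pools cannot increase the number of repeats. Any $j$ subsets of size $w$ therefore cover at least $jw-jw/2$ workers. □

## B. Analysis of the Lower Bounds

*Proof of Theorem 2.* A point $x$ is a tuple of strings $x^{(1)},\dots,x^{(m)}$, each of $T$ nonnegative integers. Two strings that first differ at position $j$ are at distance $2^{-j}$. The distance between tuples is the maximum over their components.

An instance is a tuple $a$ of strings with positive entries, and the task is to output $a$. The string $G_i(x)$ copies $a^{(i)}$ up to and including the first position at which $x^{(i)}$ differs from $a^{(i)}$, and is zero afterwards. If there is no such position, $G_i(x)=a^{(i)}$.

Suppose $x^{(i)}$ and $y^{(i)}$ agree on their first $j-1$ positions. If this common prefix differs from that of $a^{(i)}$, then $G_i(x)=G_i(y)$. Otherwise both images agree with $a^{(i)}$ on $j$ positions. Thus $G=(G_1,\dots,G_m)$ is a $\frac12$-contraction with fixed point $a$.

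Start at zero, and let a step apply $G$ exactly $s$ times. Let $l(r)$ be the least number of leading nonzero entries among the last $m$ strings of the record $r$. The record is terminal, and outputs these strings, if $l(r)=T$. True values are zero-padded prefixes of the $a^{(i)}$, and $G$ lengthens each proper prefix by one. So the test $l(r')\ge\min(T,l(r)+s)$ makes the iteration $(s,H)$-checkable.

*Part 1.* Let all workers be honest, deliver replies in order, and choose $a$ as requests arrive. When a request for block $i$ matches the part of $a^{(i)}$ fixed so far, fix the next entry, if there is one, to differ from the corresponding entry of the request. This determines every reply. Complete $a$ arbitrarily.

Call a request for block $i$ *critical* if it matches the first $T-1$ entries of $a^{(i)}$. Only replies to critical requests depend on the last entry. Suppose at most $f$ workers received critical requests for block $i$. Then the same execution is legal for an instance with a different last entry, those workers being Byzantine. The output is wrong for one of the two instances.

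So each block has at least $f+1$ critical requests. Before the first of them, $T-1$ non-critical requests fixed the first $T-1$ entries. This gives $T+f$ requests per block.

*Part 2.* Take two instances that differ only in the given block. Split the workers that can evaluate it into two groups of size at most $f$, and let each group answer according to one instance. The execution is legal for both.

*Part 3.* Suppose the scheme sends at most $W$ requests, and run it without failures on an instance $a$. At most $W/(f+1)$ blocks receive more than $f$ requests. By averaging, for some block $i$, with probability at least $\frac23\big(1-\frac{W}{m(f+1)}\big)$ the scheme outputs $a$ after at most $f$ requests for $i$.

Now change only $a^{(i)}$. Corrupt the recipients of the first $f$ requests for block $i$, and let them answer as before. The scheme is wrong with at least the above probability. This must be at most $1/3$, so $W\ge m(f+1)/2$.

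*The last task.* Ask for the values of $m$ arbitrary Boolean maps at $s$ fixed points. One terminal step does this, so the task is $(s,H)$-checkable. If some value is requested from at most $f$ workers, flipping it yields a second instance for which the execution is legal. □

*Proof of Theorem 3.* Let $\lambda=\ln(4f)$ and $b=\lfloor T/4\rfloor$, so that $b\ge T/8\ge\lambda$. Suppose a resilient scheme always sends at most $W\le mTf/(128\lambda)$ requests. In particular $W\le mbf$.

We answer its first $W$ requests in order, maintaining a partial map $\pi$ on $\mathbb N^m$ and a set of *marked* workers. On a request $(i,x)$ with $\pi(x)$ undefined, let $\pi(x)$ be a point containing an integer not used before. In all cases, reply with the $i$-th coordinate of $\pi(x)$. The edges $x\to\pi(x)$ form disjoint paths.

Whenever a path reaches $T$ edges, with sources $x_1,\dots,x_T$, we *cut* it at a pair $(j,i)$ with $j<T$. That is, we mark every worker asked so far for block $i$ at $x_j$, and replace the $i$-th coordinate of $\pi(x_j)$ by an unused integer. This leaves two paths, of $j$ and $T-j$ edges. All replies of unmarked workers still agree with $\pi$.

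To choose the cut, let $q_j$ be the number of requests made so far at $x_j$, and put $S_j=q_{j+1}+\dots+q_T$. If some pair $(j,i)$ with $j<T$ has never been requested, cut there, marking nobody.

Otherwise $S_{2b}\ge m(T-1-2b)\ge mb$, while $S_b\le W\le mbf$. Some $j$ with $b<j\le2b$ then satisfies

$$1+\frac{q_j}{S_j}=\frac{S_{j-1}}{S_j}\le f^{1/b}\le1+\frac{2\lambda}{b}.$$

Cut at this $j$ and its least requested block. This marks at most $2\lambda S_j/(bm)$ workers.

Let $\Phi$ be the sum, over all requests so far, of the current position of the requested point on its path. A request raises $\Phi$ by at most $T$. A cut at $j$ lowers it by $jS_j$. Since $\Phi\ge0$, the sum of $jS_j$ over all cuts is at most $TW$. Every cut that marks a worker has $j>b$, so the number of marked workers is at most

$$\frac{2\lambda}{bm}\cdot\frac{TW}{b}\le\frac{128\lambda W}{mT}\le f.$$

Finally, choose an unused point $x^*$, different from the scheme's output if it has one. Let $G=\pi$ where $\pi$ is defined, and $G=x^*$ elsewhere. Every orbit reaches $x^*$ within $T$ iterations and stays there. The execution so far is legal for $G$, with the marked workers Byzantine. The scheme must therefore exceed $W$ requests, fail to halt, or give a wrong output. Each is a contradiction. □

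## C. Analysis of SGD

*Proof of Corollary 4.* Take $k=1$ and $s=2b$. Each step first draws $2b$ fresh mini-batches of size $m$, which become part of its record and are reused in its audits. A block is one sample of a mini-batch.

From a state $x$, the step uses $b$ sweeps to compute an empirical mean $q$ of the loss at $x$. It then makes up to $b$ SGD iterations. Each computes a mini-batch gradient $g$, outputs the current point if $\|g\|\le3\varepsilon/4$, and otherwise moves by $-g/K$. The test is

$$0\le q'\le q-\frac{b\varepsilon^2}{22K}.$$

The first record has $q\le B$, so (C3) always holds. Let the server abort if the audit in line 2 exposes nothing. The count (1) then holds for every outcome of the draws, and at most $H+9f+1$ steps are started.

Call a draw *good* if, in the true record that it determines, $|q-Q(x)|\le b\varepsilon^2/(44K)$ and every gradient estimate has error at most $\varepsilon/4$. Condition on the execution before the draw. In the true record, each mini-batch is independent of the point at which it is used.

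By Hoeffding's inequality, the loss estimate fails with probability at most

$$2\exp\left(-\frac{2mb^3\varepsilon^4}{44^2K^2B^2}\right)\le2e^{-\Lambda}.$$

For independent centered vectors of Euclidean norm at most $\sigma$, the mean of $m$ of them has norm at least $t$ with probability at most $2e^{-mt^2/(2\sigma^2)}$ (Pinelis, 1994). So each gradient estimate also fails with probability at most $2e^{-\Lambda}$. By a union bound, all draws are good with the stated probability.

On this event, a true terminal record outputs a point with $\|\nabla Q\|\le\varepsilon$. In a true non-terminal record, each iteration lowers $Q$ by at least

$$\frac1K\left(\frac{\|g\|^2}{2}-\frac{\varepsilon\|g\|}{4}\right)\ge\frac{\|g\|^2}{6K}\ge\frac{\varepsilon^2}{11K}.$$

The two loss estimates lose at most $b\varepsilon^2/(22K)$ of the resulting decrease, so consecutive true records pass the test. Thus (C1) and (C2) hold for all records of the execution, and the proof of Theorem 1 applies. The cost is $O(bH+bf)=O(KB/\varepsilon^2+bf)$ passes. □
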